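\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Rate}{\mathrm{Rate}}
\newcommand{\Era}{\mathrm{Erase}}
\newcommand{\Risk}[2]{\mathrm{R}[#1\,|\,#2]}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Rate-Invariance for General Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many bits must be stored so that every invariant task can later be solved with excess risk at most $\delta$?
The Rate-Invariance theorem of Dubois, Bloem-Reddy, Ullrich and Maddison answers this question for log loss with unrestricted labels.
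We answer it, up to a small additive error, for every real-valued loss on a finite label set, for log loss on $k$ labels, and for bounded regression under squared or absolute error.
The source is arbitrary.
One family of encoders, which erases rare equivalence classes, is optimal for all these losses to within one bit plus a term exponentially small in the min-entropy.
The bit cannot be removed for classification error, and it disappears for strictly proper losses.
For log loss we obtain a formula that is within one bit for every source and every $k$, and that contains the Rate-Invariance theorem as the case of many labels.
\end{abstract}

\section{Introduction}

Datasets are usually compressed before anyone knows which predictions will be asked of them.
Dubois et al.~\cite{dubois} showed that this need not prevent a sharp theory.
Suppose that future tasks are invariant under a known equivalence relation, and let $M$ be the equivalence class of the input.
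Then $\Ent[M]-\delta$ bits are necessary and sufficient to keep the excess log loss of every task below $\delta$ bits.

This formula suggests that tolerating some error saves almost nothing.
It is driven, however, by one extreme task, which has a separate label for every equivalence class.
Ordinary tasks have few labels, and are often judged by accuracy or squared error.
The difference is large.
If $M$ consists of $1000$ fair bits and we tolerate $0.1$ bit of excess log loss, the formula asks for $999.9$ bits, while $900$ suffice for all binary tasks.
For general losses, \cite{dubois} determines the rate only at $\delta=0$.

We aim to find the whole trade-off for a given loss and label set.
The obstacle is that there is no longer one worst task, since an encoder could cheaply store the answer to any fixed task with few labels.
We get around it with random tasks.
A representation that does well on them must often narrow $M$ down to a short list.
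Adding the right amount of label noise then forces that list to be essentially a single class.
Our contributions are the following.
\begin{itemize}
\item We give an explicit rate formula in which the loss enters through a single number. It requires neither countably many classes nor finite entropy (Theorem~\ref{thm:main}).
\item We bound its error by $O(\log k)$ for $k$ labels, by one bit at high min-entropy, and by a vanishing term for strictly proper losses. The order $\log k$ and the one bit are both optimal.
\item For log loss and classification error we give error bounds that hold for all sources and all $k$, and recover the Rate-Invariance theorem (Theorem~\ref{thm:class}).
\item For uniform sources we identify the constant term exactly (Proposition~\ref{prop:uniform}).
\end{itemize}

\section{Rate-invariance background}

We work in the setting of \cite{dubois}.
The input $X$ takes values in a space with an equivalence relation, and $M=M(X)$ is a \emph{maximal invariant}: two inputs have the same value of $M$ exactly when they are equivalent.
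A task $Y$ is \emph{invariant} if its conditional law given $X$ depends only on $M$.
Labels may therefore be noisy.
A \emph{representation} $Z$ is a possibly random encoding of $X$, independent of the task given $X$.

Fix a label set $\mathcal Y$, an action set $\mathcal A$ and a loss $L:\mathcal Y\times\mathcal A\to[0,\infty]$.
Write $\Risk{Y}{Z}=\inf_g\E L(Y,g(Z))$ for the Bayes risk, and define
\begin{equation}\label{eq:rate}
\Rate_L(\delta)=\inf\bigl\{\I[X;Z]\;:\;\Risk{Y}{Z}-\Risk{Y}{X}\le\delta\ \text{ for all invariant $\mathcal Y$-valued }Y\bigr\}.
\end{equation}
This is the smallest rate of block codes with shared randomness (Appendix~\ref{app:operational}).
Logarithms are natural from now on, so one bit is $\log2$.
The Rate-Invariance theorem \cite{dubois} states that for log loss with unrestricted labels, and for discrete $M$ of finite entropy, the rate is
\begin{equation}\label{eq:old}
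(\Ent[M]-\delta)_+ .
\end{equation}

\section{Minimal bit-rate for a general loss}

We proceed in three steps: (i) attach a scale $\Delta$ to the loss; (ii) compute the rate of an encoder that erases a fraction $\delta/\Delta$ of the inputs; (iii) show that no encoder does much better.
Complete proofs are in Appendices~\ref{app:prelim} and~\ref{app:proofs}.

\subsection{The scale of a loss}

Subtracting a bounded function of the label from $L$ does not change excess risks.
We therefore take $\inf_aL(y,a)=0$ for every $y$.
The \emph{generalized entropy} \cite{gd} of a label distribution $\pi$, and its largest value, are
\[
H_L(\pi)=\inf_{a\in\mathcal A}\E_{Y\sim\pi}L(Y,a),\qquad \Delta=\sup_\pi H_L(\pi).
\]
Thus $\Delta$ is the most that one can lose by not seeing the input.

\begin{assumption}\label{ass:loss}
We have $0<\Delta<\infty$, and $H_L(\pi)=\Delta$ for some $\pi$ with finite support. We fix such a $\pi$ and let $k\ge2$ be the size of its support.
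\end{assumption}

If $\mathcal Y$ is finite and $L$ is real-valued, then $H_L$ is upper semicontinuous on a compact simplex.
So the assumption holds unless $\Delta=0$, in which case the rate is zero.

Let $e_y$ be the point mass at $y$.
We call the loss \emph{curved} if $H_L\bigl(\tfrac12(e_y+\pi)\bigr)>\Delta/2$ for some $y$ in the support of $\pi$.
Strictly proper scoring rules are curved, because their generalized entropy is strictly concave.

\begin{center}
\begin{tabular}{llllc}
\toprule
Loss & Labels & $\Delta$ & $\pi$ & Curved\\
\midrule
Log loss & $\{1,\dots,k\}$ & $\log k$ & uniform & yes\\
Brier score & $\{1,\dots,k\}$ & $1-1/k$ & uniform & yes\\
Classification error & $\{1,\dots,k\}$ & $1-1/k$ & uniform & no\\
Squared error & $[0,1]$ & $1/4$ & uniform on $\{0,1\}$ & yes\\
Absolute error & $[0,1]$ & $1/2$ & uniform on $\{0,1\}$ & no\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Erasure encoders}

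Let $p(m)=\Pp(M=m)$, which vanishes off the atoms of $M$, and let $p_{\max}=\sup_mp(m)$.
For a threshold $\theta\in(0,1]$ put
\[
S_\theta=\frac1{\max\{p(M),\theta\}},\qquad F(\theta)=\E\log S_\theta,\qquad N(\theta)=\E S_\theta .
\]
Here $F(\theta)$ is a truncated entropy and $N(\theta)$ is an effective number of classes.

The \emph{erasure encoder} $Z_\theta$ outputs a blank symbol $\bot$ with probability $\theta S_\theta$, and outputs $M$ otherwise.
Classes rarer than $\theta$ are always erased.
The total erasure probability is $\alpha(\theta)=\theta N(\theta)$, so every invariant task has excess risk at most $\alpha(\theta)\Delta$.
When $\alpha(\theta)=\eps$, the rate of this encoder is (Lemma~\ref{lem:erase})
\begin{equation}\label{eq:erase}
\Era(\eps):=\sup_{0<\theta\le1}\Bigl\{\underbrace{F(\theta)}_{\substack{\text{information in classes,}\\\text{capped at }\log(1/\theta)}}-\underbrace{\eps\log N(\theta)}_{\substack{\text{saving from}\\\text{erasures}}}\Bigr\},\qquad 0\le\eps\le1 .
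\end{equation}
For $n$ equally likely classes, $\Era(\eps)=(1-\eps)\log n$.

\subsection{Rate-invariance theory for general losses}

An encoder could try to beat erasure by sending partial information about every input.
Our main result says that this gains almost nothing.
Let $h\le\log2$ be the binary entropy function.

\begin{theorem}[Rate-invariance for general losses]\label{thm:main}
Let $L$ satisfy Assumption~\ref{ass:loss}. There are constants $C,c>0$, depending only on $L$, such that for every law of $M$ and every $\delta\in[0,\Delta]$,
\[
\Era(\delta/\Delta)-G\ \le\ \Rate_L(\delta)\ \le\ \Era(\delta/\Delta)
\]
holds with each of the following values of $G$:
\begin{enumerate}
\item[(a)] $G=\log(k\log k)+7$;
\item[(b)] $G=h(\delta/\Delta)+C\,p_{\max}^{\,c}$;
\item[(c)] $G=C\,p_{\max}^{\,c}$, provided $L$ is curved.
\end{enumerate}
For $\delta\ge\Delta$ the rate is zero.
\end{theorem}

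The encoder depends on the loss only through $\delta/\Delta$.
A single compressed dataset is therefore nearly optimal for all these losses at once, at the same relative tolerance.
The theorem also covers continuous invariants.
If the atomless part of $M$ has mass $\alpha_0$, the rate is infinite for $\delta<\alpha_0\Delta$ and finite for $\delta>\alpha_0\Delta$.

\subsection{Classification with any number of labels}

For the two standard classification losses, the error can be made independent of both $k$ and the source.
For log loss this requires a correction to \eqref{eq:erase} at thresholds with fewer effective classes than labels:
\[
\Phi_k(\delta)=\sup_{0<\theta\le1}\Bigl(F(\theta)-\delta\,\max\Bigl\{1,\frac{\log N(\theta)}{\log k}\Bigr\}\Bigr)_+ .
\]

\begin{theorem}[Rate-invariance for $k$ labels]\label{thm:class}
Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$, and let $M$ have any law.
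\begin{enumerate}
\item[(i)] For log loss and all $\delta\ge0$,
\[
\Phi_k(\delta)-\log2\le\Rate_L(\delta)\le\Phi_k(\delta).
\]
If $M$ is discrete with finite entropy and $f$ is any function with at most $k$ values, then also
\begin{equation}\label{eq:recover}
(\Ent[f(M)]-\delta)_+\le\Rate_L(\delta)\le\Phi_k(\delta)\le(\Ent[M]-\delta)_+ .
\end{equation}
\item[(ii)] For classification error, Theorem~\ref{thm:main} holds with $G=2+\log2$, which is less than four bits.
\end{enumerate}
\end{theorem}

All terms of \eqref{eq:recover} are equal when there are at most $k$ classes.
For suitable $f$ they all converge to \eqref{eq:old} as $k\to\infty$.
So the slope $-1$ of the Rate-Invariance theorem belongs to the regime with at least as many labels as classes.
With fewer labels, each unit of tolerated log loss saves $\log N(\theta)/\log k$ units of rate in $\Phi_k$.

\section{Examples and sharpness}\label{sec:examples}

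\paragraph{Can the one bit be removed?}
No. For uniform sources we can compute the limiting gap exactly.
For a random label distribution $V$ taking finitely many values, let
\[
\varphi_V(z)=\E\bigl[H_L\bigl((1-z)V+z\,\E V\bigr)-H_L(V)\bigr],\qquad z\in[0,1].
\]
Let $\gamma_L(\eps)$ be the supremum of $\E h(\omega)$ over $[0,1]$-valued random variables $\omega$ such that $\E\omega=\eps$ and $\E\varphi_V(\omega)\le\eps\Delta$ for all such $V$.
A Bernoulli variable is always feasible, so $0\le\gamma_L\le h$.

\begin{proposition}[The constant term]\label{prop:uniform}
Let $\mathcal Y$ be finite, let $L$ satisfy Assumption~\ref{ass:loss}, and suppose $H_L$ is continuous.
If $M$ is uniform on $n$ classes and $\eps\in[0,1]$ is fixed, then as $n\to\infty$,
\[
\Rate_L(\eps\Delta)=(1-\eps)\log n-\gamma_L(\eps)+o(1).
\]
For curved losses $\gamma_L=0$, and for classification error $\gamma_L=h$.
\end{proposition}

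Both ends of the interval in Theorem~\ref{thm:main}(b) are thus attained in the limit, at every tolerance.

\paragraph{Must the bound in (a) grow with the number of labels?}
Yes. Take log loss with $k=n^2$ labels and $M$ uniform on $n$ classes.
At $\delta=\log n=\Delta/2$ a constant representation suffices, while $\Era(1/2)=\frac14\log k$.

\paragraph{What happens for high-dimensional invariants?}
Let $M$ have $d$ i.i.d.\ coordinates on a finite alphabet.
Suppose the self-information of one coordinate has mean $\mu$ and variance $\sigma^2$.
For every loss in Theorem~\ref{thm:main} and fixed $\eps\in(0,1)$, we show in Appendix~\ref{app:product} that
\begin{equation}\label{eq:product}
\Rate_L(\eps\Delta)=(1-\eps)\,d\mu-\sigma\sqrt{\frac d{2\pi}}\;e^{-z_\eps^2/2}+O(1),
\end{equation}
where $z_\eps$ is the standard normal $\eps$-quantile.
A fixed tolerance saves a fixed \emph{fraction} of the rate, where \eqref{eq:old} saves a fixed number of bits.

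\section{Related work}

\paragraph{Compression for families of tasks.}
The closest work is Dubois et al.~\cite{dubois}, whose framework we use.
Their formula \eqref{eq:old} is the log-loss rate-distortion function of $M$ \cite{cw}, and they attain it by erasing all classes with equal probability.
They also show that $\Rate_L(0)=\Ent[M]$ for a broad class of losses, and give a variational expression for squared error under a second-moment constraint.
Ivry~\cite{ivry} and Furutanpey and Bunte~\cite{fb} treat a given finite family of tasks, for which the rate is an optimization problem with one constraint per task.
Stiles and Wornell~\cite{sw} study weighted averages of task losses under a rate constraint, and Uzan and Weinberger~\cite{uw} study a game between a representation and a class of tasks.
We know of no earlier evaluation of \eqref{eq:rate} to within an additive constant for general losses and sources.

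\paragraph{Compression that allows errors.}
Giving up on rare outcomes is a classical strategy when the source itself must be recovered with probability $1-\eps$ \cite{erokhin,ky,kpv}.
Our threshold $\theta$ is a water level of the kind in Erokhin's solution \cite{erokhin}.
The right side of \eqref{eq:product} was found for that problem, with a logarithmic remainder, by Kostina, Polyanskiy and Verd\'u~\cite{kpv}.
Our converse shows that answering an unknown question with few possible answers is essentially as expensive.
The bound $\Ent[f(M)]\le F(\theta)$ for $k$-valued $f$ and $N(\theta)=k$ is due to Cicalese, Gargano and Vaccaro~\cite{cgv}; we include a proof of the version we need.

\paragraph{Random functions and random access.}
The principle that predicting a random function of a string yields a short list of candidates underlies the Goldreich--Levin theorem~\cite{gl} and the leftover hash lemma~\cite{ill}.
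It is the starting point of our converse.
Related storage bounds are known for random access codes \cite{antv} and their functional variants \cite{dv,dm}.
In the special case of uniform $M$ and log loss, a sharp converse can also be obtained from the entropy inequality of Bristiel and Caputo~\cite[Theorem~1.1]{bc}, by averaging over balanced partitions.

\section{Discussion and Outlook}

At high min-entropy, the cost of serving all invariant tasks depends on the loss only through $\Delta$, up to one bit.
Three limitations remain.
First, the constants in (b) and (c) depend on the loss and are not optimized, so (a) or Theorem~\ref{thm:class} may be better for small sources.
Some error term is to be expected in any simple formula: for log loss on $k$ labels the rate first vanishes at $\delta=\max_f\Ent[f(M)]$, which is NP-hard to compute \cite{cgv}.
Second, for losses that are not curved we find the exact constant term only for uniform sources.
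Third, like \cite{dubois}, we protect every invariant task, however irregular, and place no limit on the predictor.
Our converse shows that substantially lower rates require further assumptions on the tasks, such as smoothness.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Notation and assumptions}

All random variables take values in standard Borel spaces.
The map $M$, the loss and all predictors are measurable.
An invariant task is specified by a Markov kernel $m\mapsto W_m$, where $W_m$ is the law of $Y$ given an input of class $m$.
We call $Z$ \emph{$\delta$-admissible} if it meets the constraint in \eqref{eq:rate}.

Inequalities between vectors are coordinatewise.
On any finite set of labels, we extend $H_L$ to nonnegative vectors by $H_L(v)=\inf_a\sum_yv_yL(y,a)$, with $0\cdot\infty=0$.
This function is monotone, positively homogeneous and superadditive, and $0\le H_L(v)\le\Delta\sum_yv_y$.
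For a task with finitely many labels, $\Risk{Y}{Z}=\E H_L(P_{Y|Z})$.

We use three elementary inequalities. For $z,z'\in[0,1]$ and $\lambda\ge0$,
\begin{equation}\label{eq:h}
h(z)\le\lambda z+e^{-\lambda},\qquad |h(z)-h(z')|\le h(|z-z'|).
\end{equation}
The first holds because $\max_z(h(z)-\lambda z)=\log(1+e^{-\lambda})$, and the second because $h$ is subadditive and symmetric.
For independent bounded $\xi_j\ge0$ and $x>0$, Chernoff's method with $e^{-z}\le1-z+z^2/2$ gives
\begin{equation}\label{eq:tail}
\Pp\Bigl(\sum_j\xi_j\le\sum_j\E\xi_j-x\Bigr)\le\exp\Bigl(-\frac{x^2}{2\sum_j\E\xi_j^2}\Bigr).
\end{equation}

\subsection{Operational meaning of the rate}\label{app:operational}

The argument here is standard; compare \cite{lwoe}.
A block code maps $n$ i.i.d.\ inputs $X^n$ and an independent shared seed $U$ to a message $B$, prefix-free given $U$.
We require $\frac1n\sum_i\Risk{Y_i}{B,U}\le\Risk{Y}{X}+\delta$ for every invariant task.

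Given such a code, let $T$ be an independent uniform index.
Then $(B,U,T)$ is a $\delta$-admissible representation of $X_T$, and
\[
n\,\I[X_T;B,U,T]=\sum_i\I[X_i;B,U]\le\I[X^n;B,U]\le\Ent[B\,|\,U].
\]
So the expected length per input is at least $\Rate_L(\delta)$.

Conversely, let $Z$ be $\delta$-admissible with $\I[X;Z]<\infty$, and let $I=n\,\I[X;Z]$, measured in bits.
The strong functional representation lemma \cite{leg} provides $U$, independent of $X^n$, such that $Z^n$ is a function of $(X^n,U)$ and $\Ent[Z^n|U]\le I+\log_2(I+1)+4$ bits.
Entropy coding $Z^n$ given $U$ achieves the rate $\I[X;Z]+o(1)$.

\section{Proofs: optimal bit-rate}\label{app:proofs}

\subsection{Theorem~\ref{thm:main}: the upper bound}

Let $r_\theta$ be the law with density $S_\theta/N(\theta)$ with respect to the law of $M$.
The logarithm of this density is bounded, so for every $Z$,
\begin{equation}\label{eq:change}
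\I[M;Z]=F(\theta)-\log N(\theta)+\E\,\KL(P_{M|Z}\,\|\,r_\theta).
\end{equation}
Every atom of $r_\theta$ has mass at most $1/N(\theta)$, with equality at classes with $p(m)\ge\theta$.

\begin{lemma}\label{lem:erase}
If $\alpha(\theta)=\eps$, then $Z_\theta$ is $\eps\Delta$-admissible and
\[
\I[X;Z_\theta]=F(\theta)-\eps\log N(\theta)=\Era(\eps).
\]
Moreover, for $\theta_0\in(0,1]$ and $0\le\eps\le\alpha(\theta_0)$,
\begin{equation}\label{eq:upper}
\Rate_L(\eps\Delta)\le\sup_{0<\theta\le\theta_0}\{F(\theta)-\eps\log N(\theta)\}.
\end{equation}
\end{lemma}

\begin{proof}
For any invariant task, $\Risk{Y}{X}\ge\sum_mp(m)H_L(W_m)$, where the sum is over atoms.
Since $Z_\theta$ takes finitely many values,
\[
\Risk{Y}{Z_\theta}\le\sum_m(p(m)-\theta)_+H_L(W_m)+\eps\Delta\le\Risk{Y}{X}+\eps\Delta .
\]
The encoder sees $X$ only through $M$, so $\I[X;Z_\theta]=\I[M;Z_\theta]$.
The posterior of $M$ is $r_\theta$ after an erasure.
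Otherwise it is a point mass at a class with $p(m)>\theta$.
Hence \eqref{eq:change} gives $\I[M;Z_\theta]=F(\theta)-\eps\log N(\theta)$.
For any other threshold $\theta'$, a point mass has divergence at least $\log N(\theta')$ from $r_{\theta'}$.
So \eqref{eq:change} at $\theta'$ gives $\I[M;Z_\theta]\ge F(\theta')-\eps\log N(\theta')$, and $\theta$ attains the supremum in \eqref{eq:erase}.

The function $\alpha$ is continuous and nondecreasing, with limit $\alpha_0=\Pp(p(M)=0)$ at zero.
If $\eps>\alpha_0$, some $\theta\le\theta_0$ has $\alpha(\theta)=\eps$, which proves \eqref{eq:upper}.
For $\eps\le\alpha_0$, write
\[
F(\theta)-\eps\log N(\theta)=\E[\log S_\theta;\,p(M)>0]+(\alpha_0-\eps)\log\frac1\theta+\eps\log\frac1{\alpha(\theta)}
\]
and let $\theta\to0$.
If $\eps<\alpha_0$, the limit is infinite and there is nothing to prove.
If $\eps=\alpha_0$, monotone convergence shows that the limit is $\Ent[Z_0]$, where $Z_0$ equals $M$ on the atoms and $\bot$ elsewhere.
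This countably valued representation is $\alpha_0\Delta$-admissible by the same argument as above.
\end{proof}

Since $\alpha(1)=1$, taking $\theta_0=1$ proves the upper bound in Theorem~\ref{thm:main}.
A constant representation is $\Delta$-admissible, so the rate is zero for $\delta\ge\Delta$.

\subsection{Reducing the converse to posteriors}\label{app:reduction}

The lower bounds share three steps:
\begin{enumerate}
\item bound the rate from below in terms of the shape of the posterior of $M$;
\item average over random tasks to constrain that shape;
\item optimize over the threshold $\theta$.
\end{enumerate}

Fix $\theta$ and a $\delta$-admissible $Z$.
Write $F=F(\theta)$, $N=N(\theta)\ge1$, $s=\log N$ and $\eps=\delta/\Delta$.
Partition the values of $M$ into finitely many cells of positive mass, each of which is either a single atom of mass above $\theta$ or a set of mass at most $\theta$.
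This is possible, up to a null set, because the atoms have summable masses and the atomless part can be split arbitrarily.

Let $J$ be the cell of $M$.
On cell $j$ we have $S_\theta=1/\max\{\Pp(J=j),\theta\}$, so $J$ has the same $F$ and $N$ as $M$.
Let $q=P_{J|Z}$ be its posterior.
Data processing and \eqref{eq:change}, applied to $J$, give
\begin{equation}\label{eq:changeJ}
\I[X;Z]\ge F-s+\E\,\KL(q\|r)
\end{equation}
for a probability vector $r$ with $0<r_j\le1/N$.

For $u\in(0,1]$, call $j$ \emph{light} if $q_j\le u$ and \emph{heavy} otherwise.
Let $w=w_u(q)$ be the total mass of the light entries.
Let $b$ be $q$ conditioned on the heavy entries, and let $t=1-\max_jb_j$.
When $w=1$, all terms with a factor $1-w$ are read as zero.
Finally, put
\[
g_s(q)=-\sum_jq_j\log\bigl(q_j+(1-q_j)e^{-s}\bigr).
\]

\begin{lemma}\label{lem:KL}
For every $u\in(0,1]$,
\begin{align}
\I[X;Z]&\ge F-\E g_s(q)-\log2\ \ge\ F-\int_0^s\E w_{e^{-\tau}}(q)\,d\tau-\log2,\label{eq:K1}\\
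\I[X;Z]&\ge F-s\,\E w-\E h(w)-\E\bigl[(1-w)\Ent(b)\bigr].\label{eq:K2}
\end{align}
\end{lemma}

\begin{proof}
By Jensen's inequality and $r_j\le1/N$,
\[
\sum_{j:q_j>0}q_j\log\frac{r_j(1+(N-1)q_j)}{q_j}\le\log\sum_jr_j\bigl(1+(N-1)q_j\bigr)\le\log2 .
\]
This says that $\KL(q\|r)\ge s-g_s(q)-\log2$. Moreover,
\[
g_s(q)\le\sum_jq_j\min\{s,\log(1/q_j)\}=\int_0^sw_{e^{-\tau}}(q)\,d\tau .
\]
With \eqref{eq:changeJ}, this proves \eqref{eq:K1}.
For \eqref{eq:K2}, use $r_j\le1/N$ on the heavy entries and the log-sum inequality on the light ones:
\[
\KL(q\|r)\ge\sum_{j\text{ heavy}}q_j\log(Nq_j)+w\log w=(1-w)s-h(w)-(1-w)\Ent(b).\qedhere
\]
\end{proof}

Now let $V$ be a random distribution on a finite set of labels, taking finitely many values.
Draw copies $V_j$, one per cell, independent of each other and of $(X,Z)$.
For a fixed vector $q$, define
\[
d_V(q)=\E H_L\Bigl(\sum_jq_jV_j\Bigr).
\]

\begin{lemma}\label{lem:random}
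$\E d_V(q)-\E H_L(V)\le\delta$.
\end{lemma}

\begin{proof}
For each realization of $(V_j)$, drawing $Y$ from $V_J$ is an invariant task.
Its Bayes risks given $Z$ and given $X$ are $\E_ZH_L(\sum_jq_jV_j)$ and $\sum_j\Pp(J=j)H_L(V_j)$.
Their difference is at most $\delta$. Average over $(V_j)$.
\end{proof}

In what follows, $v=\sum_{j\text{ light}}q_jV_j$ denotes the contribution of the light entries.

\subsection{Theorem~\ref{thm:main}(a): a bound for every source}

Rescale the loss so that $\Delta=1$, and use only the $k$ labels in the support of $\pi$.
Some of them may be very unlikely under $\pi$.
To get a bound free of these probabilities, we smooth $\pi$ by an amount that depends on the scale $u$.

\begin{lemma}\label{lem:list}
Let $0<\eta\le1/3$ and $u(\eta)=\eta^2/(k\log(k/\eta))$. Then $\E w_{u(\eta)}(q)\le\eps+3\eta$.
\end{lemma}

\begin{proof}
Let $u=u(\eta)$ and $\pi'_y=(1-\eta)\pi_y+\eta/k$.
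Let $V=e_y$ with probability $\pi'_y$, so that $H_L(V)=0$.
By Lemma~\ref{lem:random}, it suffices to show that $d_V(q)\ge w-3\eta$ for every fixed $q$.
We may assume $w\ge2\eta$.

The coordinate $v_y$ has mean $w\pi'_y$, and the second moments of its summands add up to at most $uw\pi'_y$.
Put $x_y=\eta\pi'_y+w\eta/(2k)$.
The AM--GM inequality gives $x_y^2\ge2\eta^2w\pi'_y/k$.
By \eqref{eq:tail},
\[
\Pp(v_y\le w\pi'_y-x_y)\le e^{-\eta^2/(ku)}=\eta/k .
\]
So with probability at least $1-\eta$, every $y$ satisfies
\[
v_y\ge(w-\eta)\pi'_y-\frac{w\eta}{2k}\ge(w-\eta)(1-\eta)\pi_y ,
\]
where we used $w-\eta\ge w/2$.
Since $H_L$ is monotone and $H_L(\pi)=1$, we get $d_V(q)\ge(1-\eta)^2(w-\eta)\ge w-3\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\eta$ be uniform on $(0,1/3)$ and let $\Lambda=\log(1/u(\eta))$.
The function $u(\cdot)$ is continuous and increasing, with limit $0$ at $0$.
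Hence, for all $\tau\ge0$,
\[
\E w_{e^{-\tau}}(q)\le\eps+\Pp(\Lambda>\tau).
\]
Indeed, this is Lemma~\ref{lem:list} if $e^{-\tau}\le u(1/3)$, and otherwise the probability is one.
By \eqref{eq:K1}, $\I[X;Z]\ge F-\eps s-\E\Lambda-\log2$.
Since $\E\log(1/\eta)=\log(3e)$, Jensen's inequality gives
\[
\E\Lambda+\log2\le\log k+2\log(3e)+\log\log(3ek)+\log2\le\log(k\log k)+7 .
\]
The last step uses $\log(3ek)\le4.1\log k$ for $k\ge2$.
Take the supremum over $\theta$.
\end{proof}

\subsection{Theorem~\ref{thm:main}(b,c): the one-bit and vanishing bounds}\label{app:onebit}

Keep $\Delta=1$.
Noiseless tasks may fail to penalize short lists.
Under top-$5$ error, for example, narrowing the class down to five candidates is as good as knowing it.
We therefore add label noise until one further averaging would create risk.

Let $V^{(\ell)}$ be the empirical distribution of $\ell$ independent labels drawn from $\pi$.
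Then $H_L(V^{(1)})=0$.
For $\ell\ge k$, all labels appear with positive probability, and in that event $V^{(\ell)}\ge\pi/\ell$.
Thus $\E H_L(V^{(\ell)})>0$ for $\ell\ge k$.
Let $\ell$ be the largest integer with $\E H_L(V^{(\ell)})=0$, take $V=V^{(\ell)}$, and define
\[
\kappa_1=\E H_L(V^{(2\ell)}),\qquad
\kappa_0=\sum_y\pi_yH_L\Bigl(\frac{e_y+\pi}2\Bigr)-\frac12,\qquad
A=\sum_y\frac1{\pi_y}.
\]
By the choice of $\ell$, we have $0<\kappa_1\le1$.
By concavity, $0\le\kappa_0\le1/2$, and $\kappa_0>0$ exactly when $L$ is curved.

\begin{lemma}\label{lem:shape}
For every probability vector $q$ and every $u\in(0,1]$,
\[
d_V(q)\ge w+\max\bigl\{\kappa_1(1-w)t,\ 2\kappa_0\min\{w,1-w\}\bigr\}-2\sqrt{Au}.
\]
\end{lemma}

\begin{proof}
Let $\xi=\max_y(w-v_y/\pi_y)$.
Since $\sum_yv_y=w$, we have $0\le\xi\le w$, and by definition $v\ge(w-\xi)\pi$.
Also $\E v_y=w\pi_y$ and $\operatorname{Var}v_y\le u\pi_y$.
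Hence
\[
\E\xi\le\Bigl(\sum_y\operatorname{Var}(v_y)/\pi_y^2\Bigr)^{1/2}\le\sqrt{Au}.
\]
This proves the lemma if $w=1$.
Otherwise let $B=\sum_{j\text{ heavy}}b_jV_j$.
Then $B$ is independent of $\xi$, and
\begin{equation}\label{eq:dominate}
\sum_jq_jV_j\ge(w-\xi)\pi+(1-w)B .
\end{equation}

For the first term of the maximum, write $B=\sum_{i,j}b_ib_j(V_i+V_j)/2$.
For $i\ne j$, the vector $(V_i+V_j)/2$ has the law of $V^{(2\ell)}$.
Superadditivity gives $\E H_L(B)\ge\kappa_1(1-\sum_jb_j^2)\ge\kappa_1t$.
So \eqref{eq:dominate} yields $d_V(q)\ge w-\E\xi+\kappa_1(1-w)t$.

For the second term, let $\beta=(\min\{w,1-w\}-\xi)_+$.
Then $\beta\le1-w$ and $\beta\le w-\xi$.
The right side of \eqref{eq:dominate} is at least $\beta(\pi+B)+(w-\xi-\beta)\pi$, so
\[
H_L\Bigl(\sum_jq_jV_j\Bigr)\ge w-\xi+\beta\bigl(H_L(\pi+B)-1\bigr).
\]
Since $\pi+B=\sum_yB_y(\pi+e_y)$ and $\E B=\pi$, superadditivity gives $\E H_L(\pi+B)\ge1+2\kappa_0$.
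By the independence of $\beta$ and $B$,
\[
d_V(q)\ge w-\E\xi+2\kappa_0\bigl(\min\{w,1-w\}-\E\xi\bigr).
\]
The claim follows because $2\kappa_0\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b,c)]
Choose $u=N^{-\kappa_1/4}$.
Put $\rho=2\sqrt{Au}$ and $x=\eps+\rho-\E w$.
Lemmas~\ref{lem:random} and~\ref{lem:shape} give
\begin{equation}\label{eq:slack}
x\ge\kappa_1\E[(1-w)t]\ge0,\qquad x\ge2\kappa_0\,\E\min\{w,1-w\}.
\end{equation}
There are fewer than $1/u$ heavy entries.
Fano's inequality, followed by \eqref{eq:h} with $\lambda=\log(1/u)$, gives
\[
\Ent(b)\le h(t)+t\log(1/u)\le u+\tfrac12\kappa_1st .
\]
Hence $\E[(1-w)\Ent(b)]\le u+sx/2$.
Substituting this and $\E w=\eps+\rho-x$ into \eqref{eq:K2}, we obtain
\begin{equation}\label{eq:master}
\I[X;Z]\ge F-\eps s+\tfrac12sx-\E h(w)-s\rho-u .
\end{equation}

For (b), note that $|\E w-\eps|\le x+\rho$.
Concavity and \eqref{eq:h} with $\lambda=s/2$ give
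\[
\E h(w)\le h(\eps)+h(|\E w-\eps|)\le h(\eps)+\tfrac12s(x+\rho)+N^{-1/2}.
\]
For (c), apply \eqref{eq:h} to $\min\{w,1-w\}$ with $\lambda=\kappa_0s$, and then use \eqref{eq:slack}:
\[
\E h(w)\le\tfrac12sx+N^{-\kappa_0}.
\]
In both cases the term $sx/2$ cancels in \eqref{eq:master}.
Since $s\rho=2\sqrt A\,N^{-\kappa_1/8}\log N$, there are $C,c>0$, depending only on $L$, such that
\[
\I[X;Z]\ge F(\theta)-\eps\log N(\theta)-h(\eps)-C\,N(\theta)^{-c},
\]
and the term $h(\eps)$ can be dropped when $L$ is curved.

Suppose $p_{\max}>0$.
For $\theta\ge p_{\max}$, the expression in \eqref{eq:erase} equals $(1-\eps)\log(1/\theta)$, so the supremum may be restricted to $\theta\le p_{\max}$.
There $N(\theta)\ge1/p_{\max}$, which gives the result.
If $p_{\max}=0$, then $N(\theta)=1/\theta$ and $F(\theta)=\log(1/\theta)$, and we let $\theta\to0$.
\end{proof}

\subsection{Theorem~\ref{thm:class}: classification}

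In this subsection the losses are not rescaled, and $V$ is uniform on $\{e_1,\dots,e_k\}$.

\begin{proof}[Proof of (i), lower bound]
Write $V_j=e_{Y_j}$. By Jensen's inequality,
\[
d_V(q)=-\sum_jq_j\,\E\log\Bigl(q_j+\sum_{i\ne j}q_i\mathbf 1\{Y_i=Y_j\}\Bigr)\ge g_{\log k}(q).
\]
So Lemma~\ref{lem:random} gives $\E g_{\log k}(q)\le\delta$.
The function $s\mapsto g_s(q)$ is nondecreasing, concave and zero at $s=0$.
Therefore $g_s\le\max\{1,s/\log k\}\,g_{\log k}$.
Now apply \eqref{eq:K1}, take the supremum over $\theta$, and use that rates are nonnegative.
\end{proof}

\begin{proof}[Proof of (i), upper bound]
We use time sharing: choose between two encoders by an independent coin, and include the coin in $Z$.
This averages the rates and the excess risks of each task.

If $M$ takes at most $k$ values, then $N(\theta)\le k$ for all $\theta$ and $\Phi_k(\delta)=(\Ent[M]-\delta)_+$.
A constant representation has excess risk $\I[Y;M]\le\Ent[M]$.
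Time sharing between it and $Z=M$ attains $\Phi_k$.

Otherwise $N$ is continuous and nonincreasing, with $N(0+)>k$ and $N(1)=1$.
Choose $\theta_k$ with $N(\theta_k)=k$, and let $\delta_1=\alpha(\theta_k)\log k$.
For $\delta\le\delta_1$, apply \eqref{eq:upper} with $\theta_0=\theta_k$.
Since $N(\theta)\ge k$ for $\theta\le\theta_k$, this gives $\Rate_L(\delta)\le\Phi_k(\delta)$.

For larger $\delta$, we first show that a constant representation is $F(\theta_k)$-admissible.
Let $Y$ be an invariant task with marginal $P_Y$.
Write $\max\{p,\theta_k\}=\theta_k+(p-\theta_k)_+$, and use $W_m(y)\le1$ for the first summand and $p(m)W_m(y)\le P_Y(y)$ for the second.
This gives
\[
\E\Bigl[\max\{p(M),\theta_k\}\frac{W_M(Y)}{P_Y(Y)}\Bigr]\le k\theta_k+\sum_m(p(m)-\theta_k)_+=\alpha(\theta_k)+\bigl(1-\alpha(\theta_k)\bigr)=1 .
\]
The expected logarithm of the quantity in brackets is $\I[Y;M]-F(\theta_k)$.
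By Jensen's inequality, $\I[Y;M]\le F(\theta_k)$, as claimed.

By Lemma~\ref{lem:erase}, $Z_{\theta_k}$ is $\delta_1$-admissible with rate $F(\theta_k)-\delta_1\ge0$.
Time sharing between $Z_{\theta_k}$ and a constant thus achieves $(F(\theta_k)-\delta)_+\le\Phi_k(\delta)$ for every $\delta\ge\delta_1$.

It remains to prove the outer inequalities of \eqref{eq:recover}.
The task $f(M)$ forces $\Ent[f(M)|Z]\le\delta$, so $\I[X;Z]\ge\Ent[f(M)]-\delta$.
The last inequality follows from $F(\theta)\le\Ent[M]$.
\end{proof}

\begin{proof}[Proof of (ii)]
Here $\pi$ is uniform, $\Delta=1-1/k$ and $H_L(v)=w-\max_yv_y$.
The coordinates of $v-w\pi$ sum to zero, so
\[
v_y-w/k=\langle v-w\pi,\,e_y-\pi\rangle\le\sqrt\Delta\,\|v-w\pi\|_2 .
\]
Moreover $\E\|v-w\pi\|_2^2=\Delta\sum_{j\text{ light}}q_j^2\le\Delta u$.
Hence $d_V(q)\ge\E H_L(v)\ge\Delta(w-\sqrt u)$.
Lemma~\ref{lem:random} gives $\E w_u(q)\le\eps+\sqrt u$ for every $u$.
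Since $\int_0^\infty e^{-\tau/2}d\tau=2$, the bound \eqref{eq:K1} yields $\I[X;Z]\ge F-\eps s-2-\log2$.
Take the supremum over $\theta$.
\end{proof}

\subsection{Proposition~\ref{prop:uniform}: uniform sources}

\begin{proof}
Rescale so that $\Delta=1$.

\emph{Upper bound.}
Let $\omega$ be feasible for $\gamma_L(\eps)$ and independent of $X$.
Given $\omega$, let $M'$ equal $M$ with probability $1-\omega$, and be a fresh uniform class otherwise.
Take $Z=(\omega,M')$.
Then $M'$ is uniform and independent of $\omega$.
The posterior of $M$ mixes the point mass at $M'$ and the uniform law, with weights $1-\omega$ and $\omega$.
A task with kernel $W$ therefore has excess risk $\E\varphi_V(\omega)\le\eps$, where $V=W_M$.
With $a=1-\omega+\omega/n$, the rate is
\[
\E\bigl[a\log(na)+(1-a)\log\omega\bigr]=(1-\eps)\log n-\E h(\omega)+o(1).
\]

\emph{Lower bound.}
Choose $\eps$-admissible representations $Z_n$ whose rates are within $1/n$ of the infimum.
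Use Appendix~\ref{app:onebit} with $\theta=1/n$, so that $F=s=\log n$ and $s\rho+u\to0$.
The rate of $Z_n$ is at most $(1-\eps)s+1/n$, so \eqref{eq:master} shows that $sx$ is bounded.
Hence $\E w\to\eps$, and by \eqref{eq:slack}, $\E[(1-w)t]\to0$.

Pass to a subsequence on which $(1-\eps)s-\I[X;Z_n]$ tends to its upper limit and $w$ converges in law to some $\omega$.
Then $\E\omega=\eps$, and by \eqref{eq:master} the upper limit is at most $\E h(\omega)$.
It remains to check the other constraints on $\omega$.

Let $V$ now be any random label distribution with finitely many values, and let $j^*$ index a largest entry of $q$.
Treating heavy and light entries separately gives
\[
\E\Bigl\|\sum_jq_jV_j-(1-w)V_{j^*}-w\,\E V\Bigr\|_1\le2\,\E[(1-w)t]+\sqrt{|\mathcal Y|\,u}\longrightarrow0 .
\]
Given $q$, the vector $V_{j^*}$ has the law of $V$.
Lemma~\ref{lem:random} and the uniform continuity of $H_L$ thus give $\E\varphi_V(w)\le\eps+o(1)$.
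As $\varphi_V$ is continuous, $\E\varphi_V(\omega)\le\eps$.
So $\omega$ is feasible, and the expansion follows.

\emph{The two special cases.}
For curved losses, Theorem~\ref{thm:main}(c) gives $\gamma_L=0$.
For classification error, in its original scale, we show that the constant $\omega=\eps$ is feasible.
Given $V$, let $\hat y$ be a most likely label under $V$.
Put $c_y=\E[V_y;\hat y=y]$ and $\bar c=\sum_yc_y\le1$.
Both $\Pp(\hat y=y)$ and $\E V_y$ are at least $c_y$.
Predicting $\hat y$ under the mixture therefore shows that
\[
\varphi_V(\eps)\le\eps\,\E\bigl[V_{\hat y}-(\E V)_{\hat y}\bigr]\le\eps\Bigl(\bar c-\sum_yc_y^2\Bigr)\le\eps\Bigl(\bar c-\frac{\bar c^{\,2}}k\Bigr)\le\eps\Bigl(1-\frac1k\Bigr).
\]
The last step uses $k\ge2$. Hence $\gamma_L(\eps)=h(\eps)$.
\end{proof}

\subsection{Product sources}\label{app:product}

Let $M$ be finitely valued, let $\iota=\log(1/p(M))$, and let $0<\eps<1$. Define
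\[
K(\eps)=\sup_{\tau\ge0}\{\E\min\{\iota,\tau\}-\eps\tau\}.
\]
The supremum is attained at a $(1-\eps)$-quantile of $\iota$.
So $K(\eps)$ is the mean of $\iota$ after its largest values, of total probability $\eps$, are replaced by zero.
This is the $\eps$-cutoff mean of \cite{kpv}.
With $\tau=\log(1/\theta)$ we have
\[
F(\theta)-\eps\log N(\theta)=\E\min\{\iota,\tau\}-\eps\tau+\eps\log\frac1{\alpha(\theta)} .
\]
Since $\alpha\le1$, this gives $\Era(\eps)\ge K(\eps)$.
Evaluating at a maximizer with $\alpha(\theta)=\eps$, provided by Lemma~\ref{lem:erase}, gives $\Era(\eps)\le K(\eps)+1/e$.

Lemma~1 of \cite{kpv} states that a sum of $d$ i.i.d.\ variables with mean $\mu$, variance $\sigma^2$ and finite third absolute moment has $\eps$-cutoff mean
\[
(1-\eps)\,d\mu-\sigma\sqrt{\frac d{2\pi}}\;e^{-z_\eps^2/2}+O(1).
\]
For a product source, $\iota$ is such a sum.
Together with Theorem~\ref{thm:main}(a), this proves \eqref{eq:product}.

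\end{document}
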